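# Community Detection Before Consensus: A Sharp Threshold for Binary Gossip Dynamics over Dense Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one trajectory of binary gossip dynamics (the asynchronous voter model) reveals the communities of a hidden network. The network is drawn from a stochastic block model (SBM) with two equal assortative communities and constant link probabilities. The initial opinions are unrelated to the communities. Stubborn agents, if present, have the same influence of order $1/n$ on each of the $n$ regular agents. We find an explicit functional of the path of the average opinion that decides the problem as $n\to\infty$. When it is at most one, no estimator beats random guessing. When it exceeds one by a fixed margin, a polynomial-time spectral algorithm does, given the ratio of the link probabilities. The functional grows on the time scale on which consensus forms. Hence, unless both opinions have stubborn supporters, even the infinite trajectory yields a nontrivial estimate only with a limiting probability strictly between zero and one, and almost exact recovery is impossible. If both opinions have stubborn supporters, almost exact recovery is possible if and only if the observation time grows faster than $n$.

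## I. Introduction

In many social systems opinions can be recorded but links cannot, so communities have to be inferred from the dynamics. Xing and Johansson [1] showed that a single gossip trajectory over an SBM can be enough to recover almost all labels. Each of their two results uses an input that already distinguishes the communities: different initial averages, or different stubborn influence. They also suggested that excitation by stubborn agents may be dispensable.

This leaves a basic question. What does one trajectory reveal when nothing except the network distinguishes the communities?

With exact real-valued averaging, an update of two disagreeing agents displays both endpoints of an edge. With binary opinions, the observer sees who changed opinion but not who caused the change. The communities then appear only in small spontaneous fluctuations, and these stop at consensus. This paper finds the exact threshold for the binary problem on dense networks.

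### A. Related Work

Sharp thresholds for an observed SBM are surveyed in [2]. Recovery from gossip states is studied in [1], [3], and distributed protocols based on asynchronous averaging in [4]. These papers give sufficient conditions. The papers [5], [6] recover communities from independent samples, and [7] proposes a Bayesian method for time series.

Two works on binary dynamics are closest to ours. Chevallier and Ost [8] separate excitatory from inhibitory nodes in a stationary chain, and determine the time needed for vanishing error up to logarithmic factors. Du, Ha, and Solé-Pi [9] recover the edges of a directed random graph from voter trajectories. They note that fluctuations of the consensus time can prevent a zero–one law. We are not aware of an earlier exact threshold for community detection from a voter trajectory.

Our proofs build on several known ideas. The Wright–Fisher limit of voter densities is classical [11]. The spectral transition is of Baik–Ben Arous–Péché type [12]. The conditioned second moment follows the treatment of spiked Wishart matrices in [13]. The spectral weights are in the spirit of [14], [15], and we use the universality theorem of [16].

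### B. Contributions

We define an observable quantity $I_n$, the information accumulated along a trajectory. For the dense two-community model described below, we prove the following.

- No estimator beats random guessing when $I_n\le1$ (Theorem 1).
- A spectral algorithm does so when $I_n\ge 1+\varepsilon$ (Theorem 2).
- The optimal success probability converges to a probability for the Wright–Fisher diffusion. Almost exact recovery from one trajectory is possible exactly when both opinions have stubborn supporters and the observation time is $\omega(n)$ (Theorem 3).

The threshold depends on the realized path. A period with a large majority is more informative than an evenly split period of the same length. The lower bound is proved for the sampled network, which stays fixed during the process, and it covers the approach to consensus, where Gaussian approximations fail.

### C. Outline

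Section II defines the model and Section III the problem. Section IV presents the algorithm and the theorems. Section V gives an example and Section VI concludes. Complete proofs of Theorems 1 and 2 are in the Appendix.

**Notation.** We write $\mathbf 1$ for the all-one vector, $\mathrm{Id}$ for the identity, $\circ$ for the entrywise product, and $\mathbb I$ for an indicator. The Euclidean and spectral norms are $\|\cdot\|$. An event holds w.h.p. if its probability tends to one. The symbols $o_P$ and $O_P$ denote orders in probability.

## II. Preliminaries

### A. Two-Community SBM

**Definition 1 (SBM).** Let $n$ be even and $0<l_{\rm d}<l_{\rm s}<1$. The label vector $\sigma$ is uniform on $\{\sigma\in\{\pm1\}^n:\mathbf 1^T\sigma=0\}$. Each edge $\{i,j\}$ is present independently, with probability $l_{\rm s}$ if $\sigma_i=\sigma_j$ and $l_{\rm d}$ otherwise. The resulting graph is $\mathcal G$, with adjacency matrix $A$. We set
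$$\theta=\frac{l_{\rm s}-l_{\rm d}}{l_{\rm s}+l_{\rm d}},\qquad \kappa=1-\theta .$$

### B. Binary Gossip Model with Stubborn Agents

Regular agent $i$ has an opinion $X_i(t)\in\{\pm1\}$ and an independent Poisson clock of rate one. When the clock rings, the agent copies a stubborn agent holding $+1$ with probability $\gamma_+/n$, and one holding $-1$ with probability $\gamma_-/n$. Otherwise it copies a uniformly chosen neighbor in $\mathcal G$, if it has one. The average opinion is $m(t)=\mathbf 1^TX(t)/n$.

**Remark 1.** This is the gossip model of [10] with full trust. It differs from [1] in that agents copy instead of averaging, and agents are activated instead of edges. One time unit contains about $n$ interactions. Constant $\gamma_\pm$ correspond to boundedly many stubborn agents, and $\gamma_+=\gamma_-=0$ to none.

## III. Problem Formulation

An estimator $\hat\sigma\in\{\pm1\}^n$ is a possibly randomized function of $\{X(t):0\le t\le T\}$. It may use the model parameters but does not see $\mathcal G$. Its accuracy, up to a swap of the labels, is
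$$\mathrm{Acc}=\frac12+\frac{|\sigma^T\hat\sigma|}{2n}.$$

**Definition 2.** An estimator achieves *almost exact recovery* if $\mathrm{Acc}\to1$ in probability. For $T=\tau n$ with $\tau\in(0,\infty]$, the *optimal probability of weak recovery* is
$$p(\tau)=\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\hat\sigma}\ \mathbb P\{\mathrm{Acc}\ge\tfrac12+\alpha\}.$$

*Problem:* Characterize the trajectories from which one can beat random guessing, find $p(\tau)$, and decide when almost exact recovery is possible.

## IV. Detection Algorithm and Performance

**Assumption 1.** (i) The parameters $l_{\rm s}$, $l_{\rm d}$, and $\gamma_\pm\ge0$ do not depend on $n$. (ii) The vector $X(0)$ is deterministic, and $m(0)\to m_0\in(-1,1)$.

**Remark 2.** Since $\sigma$ is uniform, neither $X(0)$ nor the stubborn agents carry information about it.

Define
$$J(m)=\frac{\theta^2(1+m^2)\,[4\kappa+\theta^2(1+m^2)]}{4\kappa^3},\qquad
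I_n(\tau)=\frac1n\int_0^{\tau n}J(m(t))\,\mathbb I_{[|m(t)|<1]}\,dt. \tag{1}$$

The first theorem limits all estimators, whatever their running time.

**Theorem 1.** Suppose that Assumption 1 holds and $T=\tau n$ with $\tau<\infty$.

(i) For every $\alpha>0$ there is $c>0$ such that
$$\sup_{\hat\sigma}\mathbb P\{\mathrm{Acc}\ge\tfrac12+\alpha,\ I_n(\tau)\le1+c\}\to0 .$$

(ii) $\displaystyle\lim_{\alpha\downarrow0}\limsup_{n\to\infty}\sup_{\hat\sigma}\mathbb P\{\mathrm{Acc}\ge1-\alpha\}=0$.

*Proof:* See Appendix B. ∎

We now construct an algorithm that attains this threshold. Let $\iota=(\log n)^{-3}$, and divide $[0,T]$ into $\lceil\log n\rceil^8$ equal *cells*. On each cell, let $\tilde m$ be the initial value of $m$, rounded toward zero to a multiple of $\iota/2$. We call the function $\tilde m$ the *profile*. Given $\eta>0$, a cell is *active* if $|\tilde m|\le1-\eta$. The union of the active cells is $\mathcal A$.

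Let $N_i^\pm$ count the flips of agent $i$ to $\pm1$. On $\mathcal A$, define the observable process $W_i=(W_i^+,W_i^-)$ by
$$dW_i^\pm=\frac{2}{\sqrt{1-\tilde m^2}}\Big(dN_i^\pm-\mathbb I_{[X_i=\mp1]}\frac{1\pm m(t)}2\,dt\Big). \tag{2}$$
The projection $n^{-1/2}\sum_i\sigma_iW_i$ turns out to behave locally like the output $w$ of the linear system
$$dz=-\kappa z\,dt+\chi^TdB,\qquad dw=\theta\, b(m)\,z\,dt+dB. \tag{3}$$
Here $B$ is a planar Brownian motion, $\chi=(1,-1)^T$, and $b(m)=(b_+,b_-)^T=\frac12(1-m,-1-m)^T$.

Consider a planar path on an interval of integer length $\ell$. Its *increment vector* in $\mathbb R^{2\ell k}$ lists its increments over consecutive intervals of length $1/k$, multiplied by $\sqrt k$. Let $\Sigma_{\ell,k}(m)$ be the covariance of the increment vector of $w$ in (3), with $m$ fixed and $z$ stationary. It is given explicitly by the kernel (7) below.

---

**Algorithm 1 (Recovery Based on Opinion Flips)**

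**Input:** The trajectory on $[0,T]$, the ratio $\theta$, and parameters $\eta$, $k$, $\varrho$.

**Output:** Community estimate $\hat\sigma$.

1. Set $\ell=\lceil\log n\rceil^3$. Cut each active cell into *stretches* of length $\lceil\log n\rceil^2+\ell$, discarding the remainder. The last $\ell$ time units of a stretch form its *window*.
2. Let row $i$ of $Y$ be the concatenation of the increment vectors of $W_i$ over all windows. Let $\boldsymbol\Sigma$ be block diagonal, with one block $\Sigma_{\ell,k}(\tilde m)$ per window.
3. Compute a unit eigenvector $\hat x$ for the largest eigenvalue of $M=Y(\mathrm{Id}-\boldsymbol\Sigma^{-1})Y^T/n$.
4. Draw the $\hat\sigma_i\in\{\pm1\}$ independently, with means $\sqrt n\,\hat x_i/\varrho$ clipped to $[-1,1]$.

---

**Theorem 2.** Suppose that Assumption 1 holds and $T=\tau n$ with $\tau<\infty$. If $\eta=\eta_n\to0$ slowly enough, then Algorithm 1 has the following properties.

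(i) For every $\varepsilon>0$ there are constants $k$, $\varrho$, and $c>0$ such that
$$\mathbb P\{\mathrm{Acc}<\tfrac12+c,\ I_n(\tau)\ge1+\varepsilon\}\to0 .$$

(ii) For every $\alpha>0$ there is $I_0$, independent of $\tau$, such that for $\varrho=1$ and a large enough constant $k$,
$$\mathbb P\{\mathrm{Acc}<1-\alpha,\ I_n(\tau)\ge I_0\}\to0 .$$

*Proof:* See Appendix C. ∎

**Remark 3.** The statistical and computational thresholds coincide, and an observer who knows $\theta$ can tell from the data on which side a trajectory lies. For $m\ne0$, the vector $b(m)$ is not parallel to $\chi$. An agent's total number of flips is then informative in addition to its net change of opinion. This is why $J$ increases with $|m|$.

To describe the law of $I_n$, let $\mu$ be the Wright–Fisher diffusion
$$d\mu=[\gamma_+(1-\mu)-\gamma_-(1+\mu)]\,ds+\sqrt{2(1-\mu^2)}\,dB_0,\qquad \mu(0)=m_0,$$
where $B_0$ is a Brownian motion. Put $I(\tau)=\int_0^\tau J(\mu(s))\,\mathbb I_{[|\mu(s)|<1]}\,ds$.

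We use its standard boundary behavior. The process spends zero time at an endpoint where the drift is nonzero. If $\gamma_+\gamma_-=0$, it is absorbed at a finite time, which is arbitrarily small or arbitrarily large with positive probability.

**Theorem 3.** Suppose that Assumption 1 holds. Then $p(\tau)=\mathbb P\{I(\tau)>1\}$ for every $\tau<\infty$. Moreover:

(i) If $\gamma_+\gamma_-=0$, then
$$p(\infty)=\mathbb P\{I(\infty)>1\}\in(0,1),$$
and Theorem 1(ii) holds with $T=\infty$. In particular, almost exact recovery from the infinite trajectory is impossible.

(ii) If $\gamma_+\gamma_->0$, then almost exact recovery is possible if and only if $T/n\to\infty$.

The formulas for $p$ also hold with $\liminf$ in Definition 2.

*Proof:* By Lemma 1(d) in Appendix A, $I_n(\tau)$ converges in law to $I(\tau)$. Theorem 1(i) therefore bounds the limiting success probability above by $\mathbb P\{I(\tau)\ge1+c\}\le\mathbb P\{I(\tau)>1\}$. For every $\varepsilon>0$ and all small $\alpha$, Theorem 2(i) bounds it below by $\mathbb P\{I(\tau)>1+\varepsilon\}$.

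(i) Freezing the trajectory at time $\tau n$ turns any estimator into one based on $[0,\tau n]$. By Lemma 1(d), the limiting probability that this changes the trajectory vanishes as $\tau\to\infty$. Both statements thus pass to $\tau=\infty$. The variable $I(\infty)$ lies between $J(0)$ and $J(1)$ times the absorption time, so $0<p(\infty)<1$.

(ii) If $T/n$ is bounded along a subsequence, apply Theorem 1(ii). Conversely, $I(\tau)\ge J(0)\tau$, so Theorem 2(ii) gives accuracy $1-\alpha$ w.h.p. when $\tau>I_0/J(0)$. Run the algorithm on $[0,\tau_nn]$, where $\tau_n\le T/n$ tends to infinity slowly enough. ∎

**Remark 4.** In this model, excitation by stubborn agents is necessary for almost exact recovery, and one stubborn agent on each side suffices. There is no conflict with the transient result of [1], whose initial opinions differ between the communities.

## V. Example

Let $l_{\rm s}=3l_{\rm d}$. Then $\theta=\kappa=1/2$ and $J(m)=(1+m^2)(9+m^2)/8$, which ranges from $9/8$ to $5/2$.

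With stubborn agents of both opinions, $p(\tau)=0$ for $\tau\le2/5$ and $p(\tau)=1$ for $\tau>8/9$, for all $\gamma_\pm>0$.

Without stubborn agents, a discussion that reaches consensus by time $2n/5$ reveals asymptotically nothing about the labels. One that lasts beyond $(8/9+\varepsilon)n$ permits weak recovery. Between these durations, the outcome depends on how large the majority was along the way.

## VI. Conclusion

We found the exact threshold for community detection from one trajectory of binary gossip dynamics over a dense, balanced, assortative two-community SBM, together with a polynomial-time algorithm that attains it. Information accumulates on the same time scale as consensus forms, so the success of detection stays random as the network grows. Sparse networks, more communities, and the optimal accuracy above the threshold are not covered here.

## Appendix

### A. Estimates for the Trajectory

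Fix $\tau<\infty$. Constants $C,c$ never depend on $n$ or $\eta$. Constants $C'$ and asymptotic symbols may depend on $\eta$ and other fixed parameters. Write $\bar\sigma=\sigma/\sqrt n$ and $\gamma=\gamma_++\gamma_-$. For a state $x$ with average $m$, put
$$v=1-m^2,\qquad y=x-m\mathbf 1,\qquad \delta=\sigma^Tx/n,\qquad u=\sigma^Tx/\sqrt{nv},$$
with $u=0$ if $v=0$. Note that $\|y\|^2=nv$.

Let $d_i$ be the degrees and $P=\mathrm{diag}(d_i)^{-1}A$. Agent $i$ flips at rate $r_i=(1-x_ih_i)/2$, where
$$h=(1-\gamma/n)Px+(\gamma_+-\gamma_-)\mathbf 1/n .$$
Replacing $P$ by $P^\sigma=(\mathbf 1\mathbf 1^T+\theta\sigma\sigma^T)/n$ gives rates $r_i^\sigma$. Replacing it by $\mathbf 1\mathbf 1^T/n$ gives the *null* rates $r_i^0$, for which $h=h^0\mathbf 1$ with $h^0=m+O(1/n)$.

Let $d=n(l_{\rm s}+l_{\rm d})/2$ and $\Delta=(A-\mathbb E[A\mid\sigma])/d$. Call $\mathcal G$ *good* if $\|\Delta\|\le C/\sqrt n$ and $\max_i|d_i-d|\le\sqrt n\log n$. This holds w.h.p. [17], and from now on $\mathbb P$ is conditioned on it. Since $P=\mathrm{diag}(d/d_i)(P^\sigma+\Delta-l_{\rm s}\mathrm{Id}/d)$,
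$$h-h^0\mathbf 1=\theta\delta\sigma+\Delta y+e,\qquad \|e\|\le \frac{C\log n}{\sqrt n}\sqrt v\,(1+|u|). \tag{4}$$
Using also $P_{ij}\le C/n$, we have for large $n$
$$\|h-h^0\mathbf 1\|\le C\sqrt v(1+|u|),\quad r_i\le Cr_i^0,\quad \kappa r_i^0\le r_i^\sigma\le2r_i^0,\quad r_i^0\ge v/8. \tag{5}$$

For jump processes with the same initial state, laws $\mathbb P_1,\mathbb P_2$, and rates $r,r'$, the relative entropy $D$ satisfies
$$D\le\mathbb E_1\int\sum_i\frac{(r_i-r_i')^2}{r_i'}\,dt,\qquad \mathbb P_1(E)\le\frac{D+\log2}{\log(1/\mathbb P_2(E))}. \tag{6}$$

Let $\mathcal M$ be the event that $|m-\tilde m|\le\iota$ throughout $[0,T]$.

**Lemma 1.**

(a) $\sup_t\mathbb E\,u(t)^4\le C$.

(b) $m(n\,\cdot)$ converges in law to $\mu$, and $\mathcal M$ holds w.h.p.

(c) $\lim_{\eta\downarrow0}\limsup_n n^{-1}\mathbb E\int_0^T\mathbb I_{[0<v\le3\eta]}\,dt=0$.

(d) $I_n(\tau)$ converges in law to $I(\tau)$. If $\gamma_+\gamma_-=0$, then $\lim_{\tau\to\infty}\limsup_n\mathbb P\{X\text{ is not absorbed by time }\tau n\}=0$.

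*Proof:* (a) Fix an opinion. Let $q$ be the number of its holders and $S$ the sum of their labels, so $|S|\le q$ and $nv\le4q$. By (4), the drift of $S$ is $-(\kappa+o(1))S+O(\sqrt q)$, and that of $q$ is $O(\sqrt{q+1})+o(|S|)$. Both jump by one, at a total rate of at most $C(q+1)$.

Put $\zeta=S/\sqrt{q+2}$. Taylor's formula bounds the drift of $\zeta^4$ by
$$-(4\kappa-o(1))\zeta^4+C(1+|\zeta|^3)\le C-\kappa\zeta^4 .$$
The initial fourth moment is bounded because $\sigma$ is uniform. For $v>0$ we have $u^2=S^2/q+S^2/(n-q)$, so applying the bound to both opinions proves (a).

(b) Let $\pi_i=d_i/\sum_jd_j$ and $m_\pi=\pi^Tx$. Then $|m_\pi-m|\le Cn^{-1/2}\log n$. Since $\pi^TP=\pi^T$, the drift of $m_\pi$ is exactly $(\gamma_+-\gamma_--\gamma m_\pi)/n$. Its jumps are $O(1/n)$. Its variance rate is at most $C/n$ and equals
$$4\sum_i\pi_i^2r_i=\frac2n\Big(v+o(1)+O\big((1+|u|)/\sqrt n\big)\Big).$$
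The convergence follows from (a) and [18, Thm. 7.4.1]. By Freedman's inequality, $m_\pi$ moves by more than $\iota/4$ in a given cell with probability at most $2e^{-c\log^2n}$. This gives $\mathcal M$.

(c) Consider the endpoint $-1$; the other is symmetric. If $\gamma_+>0$, then $\mu$ spends zero time there and (b) applies.

If $\gamma_+=0$, then $p=(1+m_\pi)/2$ and $\sqrt p$ are supermartingales. When $p>0$ is small, each holder of $+1$ flips at rate at least $1/2$. By concavity, the drift of $\sqrt p$ is then at most $-c\,(np)\,n^{-2}p^{-3/2}=-c/(n\sqrt p)$. The expected total time spent in $\{0<p\le C\eta\}$ is thus at most $Cn\sqrt\eta$.

(d) The first claim follows from (b) and (c). For the second, take $\tau$ large. By (b), with probability close to one, $m$ stays within $\eta$ of an absorbing endpoint throughout $[(\tau-1)n,\tau n]$. By the bound just proved, the probability of doing so without absorption is at most $C\sqrt\eta$. ∎

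The next lemma explains the formula for $J$. Put $K(m)=\theta^2\|b(m)\|^2/(2\kappa)$.

**Lemma 2.** Write $\Sigma=\Sigma_{\ell,k}(m)$. Uniformly in $m\in[-1,1]$, with $C$ depending only on $\theta$:

(a) The eigenvalues of $\Sigma$ lie in $[1/2,C]$.

(b) $\ell(J(m)-C/k)-C\le\mathrm{tr}[(\Sigma-\mathrm{Id})^2]\le\ell J(m)$.

(c) For each $\ell$ there is $k$ such that $\mathrm{tr}(\Sigma-\mathrm{Id})-\log\det\Sigma\ge2(\ell-1)K(m)$.

*Proof:* We have $\chi^Tb=1$, $\|b\|^2=(1+m^2)/2$, and $\mathbb Ez^2=1/\kappa$. The covariance operator of $dw$ is $\mathrm{Id}+\mathcal K$, where $\mathcal K$ is self-adjoint with kernel
$$\mathcal K(t,s)=\theta e^{-\kappa(t-s)}\,b\,(\chi+\theta b/\kappa)^T,\qquad t>s. \tag{7}$$
The matrix $\Sigma$ is its compression to step functions.

(a) The spectral density of $dw$ is $GG^*$, where $G=\mathrm{Id}+\theta b\chi^T/(\kappa+\mathrm i\omega)$ is bounded. Its inverse is $\mathrm{Id}-\theta b\chi^T/(1+\mathrm i\omega)$, with squared Frobenius norm
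$$2-\frac{2\theta-\theta^2(1+m^2)}{1+\omega^2}\le2 .$$

(b) The squared Hilbert–Schmidt norm of $\mathcal K$ per unit time is $\theta^2\|b\|^2\|\chi+\theta b/\kappa\|^2/\kappa=J(m)$. Restriction to $[0,\ell]$ loses at most $C$. The kernel and its derivatives off the diagonal decay exponentially, so averaging over squares of side $1/k$ loses at most $C\ell/k$.

(c) The left side is twice the relative entropy of $N(0,\Sigma)$ with respect to $N(0,\mathrm{Id})$. Along $k=2^j$, it increases to twice the relative entropy of $w$ with respect to Brownian motion. By the innovation formula [19, Ch. 7], this limit is $\theta^2\|b\|^2\int_0^\ell\mathbb E\hat z(t)^2dt$, where $\hat z(t)$ is the conditional mean of $z(t)$ given $w$ on $[0,t]$.

Since $dz=-z\,dt+\chi^Tdw$, the variable $z(t)-e^{-t}z(0)$ is determined by $w$. Hence $\mathbb E\hat z(t)^2\ge(1-e^{-2t})/\kappa$, and the limit is at least $2(\ell-\frac12)K(m)$. Monotonicity, continuity, and compactness give one $k$ for all $m$. ∎

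Let $\mathbb Q_0$ be the law of the process with null rates.

**Lemma 3.**

(a) Under $\mathbb P$, each $f\in\{y/\sqrt n,\ \Delta y,\ y\circ\Delta y\}$ satisfies
$$\sup_{\|a\|=1}\int_{\mathcal A}(a^Tf)^2dt=o_P(n).$$

(b) Let $\Delta,\Delta'$ come from good graphs with $|\mathrm{tr}\,\Delta\Delta'|\le n^{-1/4}$. Let $F$ be $(\Delta y)^T\Delta'y$ or $(y\circ\Delta y)^T\Delta'y$. For each $\varepsilon>0$, uniformly in the two graphs,
$$\mathbb Q_0\Big\{\mathcal M,\ \int_{\mathcal A}|F|\,dt>\varepsilon n\Big\}\le e^{-\omega(n)}.$$

*Proof:* Let $F$ be a function in (b), or $a^Tf$ with $\|a\|\le C$. As a polynomial in $y$, it is bounded and Lipschitz for $\|\cdot\|_\infty$ on $[-2,2]^n$, uniformly in $n$.

Fix $s\ge1$ and a starting state with average $m_1$, where $|m_1|\le1-\eta/2$. First let every agent, at each ring, draw an independent opinion with mean $m_1$. Then $\xi=X(s)-\mathbb EX(s)$ has independent centered entries with variances $1-m_1^2+O(e^{-s})$, and
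$$\|y(s)-\xi\|_\infty\le2e^{-s}+|m(s)-m_1| .$$

The matrices $\Delta,\Delta'$ have zero diagonals, entries $O(1/n)$, and norms $O(n^{-1/2})$. Expanding the polynomial therefore gives $\mathrm{Var}\,F(\xi)\le C/n$ in all five cases. The mean is zero, except that
$$\mathbb E(\Delta\xi)^T\Delta'\xi=(1-m_1^2)\,\mathrm{tr}\,\Delta\Delta'+O(e^{-s}).$$
Thus, for large $n$, $|F(y(s))|>Ce^{-s}$ with probability at most $Ce^{2s}/n$.

Next we compare with the actual dynamics. By (5) and (6), the true process on $[0,s]$ has relative entropy at most
$$C'\,\mathbb E\int_0^s[1+u^2+n(m-m_1)^2]\,dt$$
with respect to the independent one. The same holds for the null process without the term $u^2$. The average $m$ has variance rate $O(1/n)$ and drift $O((1+|u|)/\sqrt n)$, or drift $O(1/n)$ under $\mathbb Q_0$. So this entropy is at most $C'(1+s)^3$, for every such starting state under $\mathbb Q_0$, and on average under $\mathbb P$ by Lemma 1(a).

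Consider the event
$$E_t=\{|m(t-s)|\le1-\eta/2,\ |F(y(t))|>Ce^{-s}\}.$$
By (6), it has probability $o(1)$ under $\mathbb P$, uniformly in $t$, even if $a$ depends on the past up to time $t-s$. Under $\mathbb Q_0$, the same holds conditionally on that past. On $\mathcal M$, the first condition in $E_t$ holds throughout $\mathcal A$, except in the first $s$ time units of each cell.

For (a), take $a=f(t')$ with $t'\le t-s$, and let $n\to\infty$ and then $s\to\infty$. This gives $\iint_{\mathcal A^2}(f(t)^Tf(t'))^2\,dt\,dt'=o_P(n^2)$. The left side is the squared Frobenius norm of $\int_{\mathcal A}ff^Tdt$.

For (b), write $\int_s^T\mathbb I_{E_t}dt$ as the average over $t_0\in[0,s)$ of $s\sum_j\mathbb I_{E_{t_0+js}}$. Jensen's inequality and successive conditioning give $\mathbb E_0\exp(q\int_s^T\mathbb I_{E_t}dt)=e^{o(n)}$ for every fixed $q$. Take $s$ large and apply Markov's inequality. ∎

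We now justify (3). On $\mathcal A$, let $\tilde v=1-\tilde m^2$ and $z=\sigma^Tx/\sqrt{n\tilde v}$. Let $\hat W$ be the martingale part of $W$, and put $w=\bar\sigma^TW$ and $\hat w=\bar\sigma^T\hat W$. For a driving path $B$, let $\mathcal LB$ be the output of (3) with $m=\tilde m$ and zero initial state.

For fixed $\ell,k$, cut the active cells into *blocks* of length $\ell$, discarding remainders. Let $U_j$ be the increment vector of $w$ on block $j$, and $\tilde m_j$ the profile there. A *test function* has the form
$$\psi(m,U)=\min\{U^TH(m)U/2,\ \psi_{\max}\},$$
with $H$ continuous and $\psi_{\max}$ constant. Its mean under $N(0,\Sigma_{\ell,k}(m))$ is $\bar\psi(m)$.

**Lemma 4.**

(a) We have $dW^\pm=d\hat W^\pm+\theta b_\pm(\tilde m)z\bar\sigma\,dt+g^\pm dt$, where $\sup_{\|a\|=1}\int_{\mathcal A}(a^Tg^\pm)^2dt=o_P(n)$.

(b) Restart $\mathcal L$ at $o(n)$ deterministic times that include the start of every cell. Then the derivative of $w-\mathcal L\hat w$ has squared $L^2(\mathcal A)$ norm $o_P(n)$.

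(c) For each test function, $\sum_j[\psi(\tilde m_j,U_j)-\bar\psi(\tilde m_j)]=o_P(n)$. For bounded $\phi$, $\int_{\mathcal A}\phi(\tilde m)(u^2-1/\kappa)\,dt=o_P(n)$.

*Proof:* (a) The drift of $W^\pm$ is $(b_\pm(m)\mathbf 1-y/2)\circ(h-m\mathbf 1)/\sqrt{\tilde v}$. By (4), on $\mathcal M$,
$$g^\pm=\frac{b_\pm(m)\Delta y-\frac12\,y\circ\Delta y}{\sqrt{\tilde v}}-\frac{\theta z}{2}\,\frac{\sigma\circ y}{\sqrt n},$$
up to a vector of norm $o(1)(1+|u|)$. Apply Lemma 3(a), using Cauchy–Schwarz and Lemma 1(a) for the factor $z$.

(b) Definition (2) gives $dX_i=\sqrt{\tilde v}\,\chi^TdW_i+(m-X_i)\,dt$. Hence $dz=-z\,dt+\chi^Tdw$ within each cell. By (a), the pair $(z,w)$ solves (3) with $dB=d\hat w+\bar\sigma^Tg\,dt$. Young's inequality bounds the effect of $g$ by $o_P(n)$ in squared norm. The initial values contribute $o_P(n)$ by Lemma 1(a). The same bounds apply to $z$.

(c) By (b), we may replace $(z,w)$ by the solution of (3) driven by $\hat w$. Truncating the memory of this solution to length $s$ changes it by at most $C'e^{-2\kappa s}n$ in expected squared norm.

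The two components of $\hat w$ are orthogonal martingales with jumps $O(n^{-1/2})$. Their variance rates are bounded and equal $v/\tilde v+O((1+|u|)/\sqrt n)$, which tends to one in probability. By the martingale central limit theorem [18, Thm. 7.1.4], the conditional law of the increments of $\hat w$ on an interval of length $s+\ell$ converges in probability to that of Brownian motion. Fourth moments are uniformly bounded.

The conditional mean of each truncated summand, given the past $s$ units before its block, therefore converges in $L^1$ to the Gaussian value, uniformly over blocks. After these means are subtracted, summands more than $s+\ell$ apart are orthogonal, so their sum is $O_P(\sqrt n)$. Let $s\to\infty$, and note that $u=(1+o(1))z$ on $\mathcal M$. ∎

### B. Proof of Theorem 1

Let $\mathbb Q_\sigma$ be the law with rates $r^\sigma$ on active cells and null rates elsewhere. Let $\mathbb Q$ be the corresponding joint law of $(\sigma,X)$. With $N_i=N_i^++N_i^-$, the likelihood ratio $L_\sigma=d\mathbb Q_\sigma/d\mathbb Q_0$ satisfies
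$$\log L_\sigma=\sum_i\int_{\mathcal A}\big[\log(r_i^\sigma/r_i^0)\,dN_i-(r_i^\sigma-r_i^0)\,dt\big].$$

**Step 1: The likelihood along a true trajectory.** Obtain $\sigma'$ from $\sigma$ by flipping $\lfloor\zeta n/2\rfloor$ uniformly chosen labels in each community, where $\zeta\in[0,1/2)$. Put $\rho=\sigma^T\sigma'/n$, and define $\delta',u'$ from $\sigma'$. Given $(\sigma,X)$, the variable $u'$ has mean $\rho u$ and variance at most $4\zeta$. Its centered fourth moment is at most $C'$ when $v\ge\eta/2$. We claim that under $\mathbb P$,
$$\log L_{\sigma'}=\int_{\mathcal A}\theta^2\|b(m)\|^2\big(\rho uu'-u'^2/2\big)\,dt+o_P(n). \tag{8}$$

To see this, note that on $\mathcal M$ and in $\mathcal A$,
$$q_i:=r_i^{\sigma'}/r_i^0-1=-(1+O(1/n))\,\theta\delta'x_i\sigma_i'\,(1+m^2+my_i)/v .$$
The martingale part of $\log L_{\sigma'}$ has variance rate $O(u'^2)$, so it is $O_P(\sqrt n)$. The drift is
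$$\sum_i(r_i-r_i^0)q_i-\frac12\sum_ir_i^0q_i^2+O\big(n^{-1/2}(1+|u|^3+|u'|^3)\big).$$
Substituting (4) gives the integrand of (8) and error terms. Apart from terms with a factor $o(1)$, the errors are bounded multiples of
$$uu'(\sigma\circ\sigma')^Ty/n,\qquad u'\sigma'^T\Delta y/\sqrt n,\qquad u'\sigma'^T(y\circ\Delta y)/\sqrt n .$$
Their integrals are $o_P(n)$ by Lemma 3(a) and Cauchy–Schwarz. This proves (8).

Fix $\varepsilon>0$, integers $\ell,k$, and finitely many test functions. Let $\mathcal T_\sigma$ be the set of trajectories in $\mathcal M$ that satisfy:

- (T1) $\int_{\mathcal A}u^2dt\le2T/\kappa$.
- (T2) $\sup_{\|a\|=1}\int_{\mathcal A}(a^Ty)^2dt\le\varepsilon_nn^2$.
- (T3) $\log L_\sigma\le\int_{\mathcal A}K(\tilde m)\,dt+\varepsilon n$.
- (T4) $\sum_j\psi(\tilde m_j,U_j)\ge\sum_j\bar\psi(\tilde m_j)-\varepsilon n$ for each chosen $\psi$.

If $\varepsilon_n\to0$ slowly enough, then $X\in\mathcal T_\sigma$ w.h.p. This follows from Lemmas 1, 3, and 4, and from (8) with $\zeta=0$.

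**Step 2: Removing the graph and the periods near consensus.**

**Lemma 5.** Let $E\subset\{X\in\mathcal T_\sigma\}$ be an event determined by $(\sigma,X)$, with $\mathbb Q(E)\le e^{-c_0n}$ for large $n$. Then $\limsup_n\mathbb P(E)\le\epsilon(\eta)/c_0$, where $\epsilon(\eta)\to0$ as $\eta\to0$.

*Proof:* Let $\mathbb P'$ use the true rates on active cells and null rates elsewhere. By (5) and (6), the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is at most
$$C\,\mathbb E\int_{[0,T]\setminus\mathcal A}(1+u^2)\,\mathbb I_{[v>0]}\,dt .$$
By Cauchy–Schwarz and Lemma 1, this is at most $(\epsilon(\eta)/2+o(1))n$ for a function $\epsilon(\eta)\to0$. By (6), it suffices to prove that $\mathbb P'(E)\le e^{o(n)}\mathbb Q(E)^{1/2}$.

Fix $\sigma$, and take two independent good graphs with rates $r,r'$. Let $\Lambda,\Lambda'$ be the densities of their $\mathbb P'$ dynamics with respect to $\mathbb Q_\sigma$. By Cauchy–Schwarz, it is enough to show that
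$$\mathbb E_{\mathcal G,\mathcal G'}\,\mathbb E_{\mathbb Q_\sigma}[\Lambda\Lambda'\mathbb I_{\mathcal T_\sigma}]\le e^{o(n)}. \tag{9}$$

Put $q_i=r_i/r_i^\sigma\le C$. The variable $\Lambda^4\exp(-\int_{\mathcal A}\sum_ir_i^\sigma[q_i^4-1-4(q_i-1)]\,dt)$ is a likelihood ratio. The integral in it is at most $C\int_{\mathcal A}(1+u^2)\,dt$, so (T1) gives
$$\mathbb E_{\mathbb Q_\sigma}[\Lambda^4\mathbb I_{\mathcal T_\sigma}]\le e^{Cn}. \tag{10}$$
By Hoeffding's inequality, $|\mathrm{tr}\,\Delta\Delta'|>n^{-1/4}$ has probability at most $Ce^{-cn^{3/2}}$. By (10), these pairs are negligible in (9).

For the other pairs, put
$$V=\int_{\mathcal A}\sum_i\frac{(r_i-r_i^\sigma)(r_i'-r_i^\sigma)}{r_i^\sigma}\,dt .$$
Then $\Lambda\Lambda'e^{-V}$ is the likelihood ratio for the rates $r_ir_i'/r_i^\sigma$. So, for any $\varepsilon'>0$, the event $\{V\le\varepsilon'n\}$ contributes at most $e^{\varepsilon'n}$ to (9).

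On $\mathcal T_\sigma$, (4) and (T1) give
$$V=\int_{\mathcal A}\frac{(1+m^2)(\Delta y)^T\Delta'y+m\,(y\circ\Delta y)^T\Delta'y}{2v}\,dt+o(n).$$
By Lemma 3(b), the event $\mathcal T_\sigma\cap\{V>\varepsilon'n\}$ has probability $e^{-\omega(n)}$ under $\mathbb Q_0$. By (T3), the same holds under $\mathbb Q_\sigma$. Hölder's inequality and (10) make its contribution negligible. Since $\varepsilon'$ is arbitrary, (9) follows. ∎

**Step 3: A Gaussian inequality.** Let
$$\Gamma(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)} .$$
Two independent label vectors have overlap $\rho$ with probability at most $(n+1)e^{-n\Gamma(\rho)}$. The next lemma is a version of the noise-conditioning calculation in [13].

**Lemma 6.** Let $\xi,\xi'$ be standard normal variables with correlation $\rho\in[0,1]$. There is a continuous function $a=a_\rho(\beta)$ of $\beta\ge-1/2$ such that
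$$\beta-\log(1+\beta)-a(1+\beta)+\log\mathbb E\,e^{a(\xi^2+\xi'^2)/2}\le\beta^2\big(\Gamma(\rho)-\rho^4/48\big).$$

*Proof:* For $\beta\le0$, take $a=\beta/(1+\beta)$. The left side equals
$$-\tfrac12\log(1-\beta^2\rho^2)\le\beta^2\sum_{j\ge1}4^{1-j}\frac{\rho^{2j}}{2j}.$$
Compare coefficients, using $4^{j-1}\ge2j-1$. The term $j=2$ leaves the margin $1/48$.

For $\beta\ge0$, it suffices to bound the left side by $\beta^2\rho^2/2$. If $\rho=1$, the choice $a=\beta/(2+2\beta)$ gives $(\beta-\log(1+\beta))/2\le\beta^2/4$.

If $\rho<1$, let $\phi(q)=-\frac12\log(1-q^2)$. Choose $q\in[\rho,1)$ with $\phi'(q)=(1+\beta)\phi'(\rho)$, and set
$$a=\frac1{1-\rho^2}-\frac1{(1+\beta)(1-q^2)} .$$
The tilted Gaussian pair has variances $1+\beta$ and correlation $q$. The left side therefore equals $(1+\beta)\phi'(\rho)(q-\rho)-\phi(q)+\phi(\rho)$. Since $\phi''\ge(1-\rho^2)^{-2}$ on $[\rho,1)$, this is at most
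$$\frac{\beta\rho(q-\rho)}{1-\rho^2}-\frac{(q-\rho)^2}{2(1-\rho^2)^2}\le\frac{\beta^2\rho^2}2 .$$
All these choices of $a$ vanish at $\beta=0$, so $a_\rho$ is continuous. ∎

**Step 4: The second moment over labels.** Take $\ell\ge1/\varepsilon$ and $k$ as in Lemma 2(c). For $\rho_0\in[0,1]$, set $H(m)=a_{\rho_0}(\Sigma_{\ell,k}(m)-\mathrm{Id})$, which is defined by Lemma 2(a). Choose $\psi_{\max}$ so that $\bar\psi\ge\frac12\mathrm{tr}(H\Sigma_{\ell,k})-\varepsilon$ for all $m$.

Let $\Xi(m,\rho)=\mathbb E\,e^{\psi(m,U)+\psi(m,U')}$, where $U,U'$ are standard Gaussian vectors with cross-covariance $\rho\,\mathrm{Id}$. This function is positive and continuous. Apply Lemma 6 in an eigenbasis of $\Sigma_{\ell,k}(m)$ and use Lemma 2. For all $m$, and all $\rho$ in a neighborhood of $\rho_0$, we get
$$2\ell K(m)-2\bar\psi(m)+\log\Xi(m,\rho)\le\ell J(m)\big(\Gamma(\rho)-\rho^4/48\big)+C\varepsilon\ell. \tag{11}$$
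Finitely many such neighborhoods cover $[0,1]$. We use their test functions in (T4).

Fix $\sigma,\sigma'$ with overlap $\rho\ge0$, and let $U_j,U_j'$ be their increment vectors. Fix also the profile, which has $e^{o(n)}$ possible values. Call a block *regular* if $|m-\tilde m|\le\iota$ on it and the integral of $((\sigma\circ\sigma')^Ty/n)^2$ over it is at most $\sqrt{\varepsilon_n}$. On $\mathcal T_\sigma$, condition (T2) leaves only $o(n)$ irregular blocks.

Under $\mathbb Q_0$, the projections of $W$ on $\sigma/\sqrt n$ and $\sigma'/\sqrt n$ are martingales up to a drift $O(n^{-1/2})$. Their jumps are $O(n^{-1/2})$, and components of opposite sign are orthogonal. While $|m-\tilde m|\le\iota$, the variance rates are $1+o(1)$, and components of the same sign have covariance rate
$$\rho+o(1)+O(|(\sigma\circ\sigma')^Ty|/n).$$
Stop these martingales when regularity fails, and continue them by Brownian motions with correlation $\rho$. The martingale central limit theorem then gives, uniformly,
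$$\mathbb E_0\big[e^{\psi(\tilde m_j,U_j)+\psi(\tilde m_j,U_j')}\,\mathbb I_{[j\text{ regular}]}\ \big|\ \text{past}\big]\le\Xi(\tilde m_j,\rho)+o(1).$$

Multiply these bounds over the regular blocks. The set of irregular blocks has $e^{o(n)}$ possible values, and each such block costs a bounded factor because $\psi\le\psi_{\max}$. Markov's inequality and (T4) bound the $\mathbb Q_0$-probability of $\mathcal T_\sigma\cap\mathcal T_{\sigma'}$ with the given profile by
$$\exp\Big(\sum_j[\log\Xi(\tilde m_j,\rho)-2\bar\psi(\tilde m_j)]+2\varepsilon n+o(n)\Big).$$
On $\mathcal M$ we have $\sum_j\ell J(\tilde m_j)\le nI_n(\tau)+o(n)$. Hence (T3) and (11) give
$$\mathbb E_0\big[L_\sigma L_{\sigma'}\mathbb I_{\mathcal T_\sigma\cap\mathcal T_{\sigma'}}\mathbb I_{[I_n\le1+c]}\big]\le e^{n[(1+c)(\Gamma(\rho)-\rho^4/48)+C\varepsilon+o(1)]}. \tag{12}$$

**Step 5: Proof of (i).** By conditioning on its internal randomness, we may take $\hat\sigma$ deterministic. Let $\nu$ be the uniform measure on labels, multiplied by $L_\sigma\mathbb I_{\mathcal T_\sigma}\mathbb I_{[I_n\le1+c]}$. Summing (12) over overlaps gives
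$$\mathbb E_0\,\nu^{\otimes2}\{\rho\ge2\alpha^2\}\le e^{n(c\log2-\alpha^8/3+C\varepsilon+o(1))}\le e^{-n\alpha^8/4}$$
for large $n$, if $c$ and $\varepsilon$ are small. Their choice does not depend on $\eta$.

Let $D_\pm=\{\sigma:\pm\sigma^T\hat\sigma\ge2\alpha n\}$. Then
$$4\alpha^4\nu(D_\pm)^2/\alpha^2\le\frac1n\Big\|\int_{D_\pm}\sigma\,d\nu\Big\|^2\le2\alpha^2\nu(D_\pm)^2+\nu^{\otimes2}\{\rho\ge2\alpha^2\},$$
so $2\alpha^2\nu(D_\pm)^2\le\nu^{\otimes2}\{\rho\ge2\alpha^2\}$. The event $\{\mathrm{Acc}\ge\frac12+\alpha,\ I_n\le1+c,\ X\in\mathcal T_\sigma\}$ has $\mathbb Q$-probability $\mathbb E_0[\nu(D_+)+\nu(D_-)]$. This is at most $e^{-n\alpha^8/9}$ for large $n$. Apply Lemma 5 and let $\eta\to0$.

**Step 6: Proof of (ii).** For $\sigma'$ as in Step 1, (8) gives
$$\log\frac{L_\sigma}{L_{\sigma'}}=\frac{\theta^2}2\int_{\mathcal A}\|b(m)\|^2\big[(u'-\rho u)^2+(1-\rho^2)u^2\big]dt+o_P(n).$$
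The integral is nonnegative, with expectation at most $C\zeta n$. Fix a large $q$. Let $E_1$ be the event that $L_\sigma\le e^{q\zeta n}L_{\sigma'}$ for at least half of the possible $\sigma'$. By Markov's inequality, $\mathbb P(E_1^c)\le C/q+o(1)$.

Let $\mathsf h$ be the binary entropy. The pair $(\sigma,\sigma')$ is exchangeable, and $\mathbb E_0L_{\sigma'}=1$. Given $\sigma'$, there are $e^{n\mathsf h(\zeta)+o(n)}$ equally likely values of $\sigma$. For a given $\hat\sigma$, at most $2e^{n\mathsf h(\alpha)}$ of them give accuracy $1-\alpha$ or more. Therefore
$$\mathbb Q(E_1\cap\{\mathrm{Acc}\ge1-\alpha\})\le e^{n(q\zeta+\mathsf h(\alpha)-\mathsf h(\zeta)+o(1))}.$$
Choose $\zeta$ and then $\alpha$ so small that the exponent is negative. These choices do not depend on $\eta$. Lemma 5 with $\eta\to0$ gives $\limsup_n\mathbb P\{\mathrm{Acc}\ge1-\alpha\}\le C/q$, and $q$ is arbitrary. ∎

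### C. Proof of Theorem 2

For a symmetric matrix $M$, let $M^\parallel=\bar\sigma^TM\bar\sigma$, and let $M^\perp$ be its compression to $\sigma^\perp$. We first treat a Gaussian model.

**Lemma 7.** Let $N=O(n)$ and $\beta_1,\dots,\beta_N\in[-1/2,\beta_{\max}]$. Put $\omega_j=\beta_j/(1+\beta_j)$ and $S=\sum_j\beta_j^2/n$. Let $M=\sum_j\omega_jY_jY_j^T/n$ with independent $Y_j\sim N(0,\mathrm{Id}+\beta_j\bar\sigma\bar\sigma^T)$. The following hold w.h.p., uniformly in the $\beta_j$.

(a) If $S\ge1+\varepsilon$, then $\|M\|\le C$ and $\lambda_{\max}(M)\ge\lambda_{\max}(M^\perp)+c$. The constants depend only on $\varepsilon$, $\beta_{\max}$, and the bound on $N/n$.

(b) Let $\bar\omega=\sum_j\omega_j/n$. For $S\ge C$, with constants depending only on $\beta_{\max}$,
$$\lambda_{\max}(M^\perp)\le\bar\omega+C\sqrt S,\qquad M^\parallel\ge\bar\omega+cS,\qquad\lambda_{\max}(M)\le M^\parallel+C\sqrt S .$$

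*Proof:* Discard zero weights. Write $Y_j=(U_j,Z_j)$ in $\mathbb R\bar\sigma\oplus\sigma^\perp$. The matrix $Z$ with columns $Z_j$ is standard Gaussian and independent of $U$. Both have norm $O(\sqrt n)$ w.h.p., which bounds $\|M\|$. For $s>0$ with $s\omega_j<1$ for all $j$, define
$$a_j(s)=\frac{\omega_j}{1-s\omega_j},\qquad\Phi_0(s)=\frac1s+\frac1n\sum_ja_j(s),\qquad\Phi_1(s)=\frac1n\sum_j(1+\beta_j)a_j(s).$$

*The edge.* Split $q\in\mathbb R^N$ into $q_+,q_-$ according to the sign of $\omega_j$. Then
$$n\lambda_{\max}(M^\perp)=\max_{\|x\|=1,\ q_+}\ \min_{q_-}\Big[2x^TZq-\sum_jq_j^2/\omega_j\Big],$$
and $q_\pm$ may be restricted to balls of radius $C\sqrt n$.

Let $\xi_0,\xi,\xi'$ be independent standard Gaussians of the appropriate dimensions. The covariances of the processes $x^TZq+\xi_0\|q\|$ and $\|q\|\xi^Tx+\xi'^Tq$ differ by
$$(1-x^Tx')(\|q\|\|q'\|-q^Tq')\ge0,$$
with equality when $x=x'$. Under these conditions, Gordon's theorem [20] makes the max–min stochastically smaller for the first process than for the second. Using $2\|q\|\|\xi\|\le\|\xi\|^2/s+s\|q\|^2$, we bound the latter by $\|\xi\|^2/s+\sum_ja_j(s)\xi_j'^2$. So for $s\in[c,1]$ and any fixed $\varepsilon'>0$,
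$$\lambda_{\max}(M^\perp)\le\Phi_0(s)+\varepsilon' \tag{13}$$
except with exponentially small probability.

*The outlier.* The function $s^2\Phi_0'(s)=-1+\sum_j(sa_j(s))^2/n$ is increasing and equals $S-1$ at $s=1$. If $S\ge1+\varepsilon$, it has a unique zero $s_*\in[c,1-c]$, and its slope near $s_*$ is at least $c$. Hence
$$\Phi_0(s)-\Phi_0(s_*)\ge c\min\{(s-s_*)^2,1\}. \tag{14}$$
The identity $\beta_j-sa_j=(1-s)(1+\beta_j)a_j$, together with $\sum_ja_j(s_*)^2/n=s_*^{-2}$, gives
$$\Phi_1(s_*)-\Phi_0(s_*)=\frac{1-s_*}n\sum_j(1+\beta_j)a_j(s_*)^2\ge\frac{1-s_*}{2s_*^2}\ge c. \tag{15}$$

Let $\lambda=\Phi_0(s_*)+\varepsilon_1$, $R=(\lambda-M^\perp)^{-1}$, and $s_n=\mathrm{tr}R/n$. Let $R_j$ be the same resolvent with column $j$ removed. By (13), w.h.p. all these matrices are positive definite with norms at most $2/\varepsilon_1$.

Gaussian concentration gives $t_j:=Z_j^TR_jZ_j/n=s_n+o_P(1)$, uniformly in $j$. By the Sherman–Morrison formula, $Z_j^TRZ_j/n=t_j/(1-\omega_jt_j)$. In particular, $1-\omega_jt_j$ is positive and bounded away from zero. Taking the trace of $R(\lambda-M^\perp)=\mathrm{Id}$ now gives $\Phi_0(s_n)=\lambda+o_P(1)$. By (14), $|s_n-s_*|\le C\sqrt{\varepsilon_1}$ w.h.p.

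Put $\Omega=\mathrm{diag}(\omega_j)$. By the Schur complement, $\lambda_{\max}(M)>\lambda$ if
$$U^T\Omega U/n+U^T\Omega Z^TRZ\Omega U/n^2>\lambda .$$
Given $Z$, the left side concentrates around its mean, which is $\Phi_1(s_n)+o_P(1)$. By (15), it exceeds $\lambda$ if $\varepsilon_1$ is a small constant. Together with (13), this proves (a).

For (b), take $s=S^{-1/2}$ in (13). We also have $M^\parallel=\bar\omega+\sum_j\beta_j\omega_j/n+o_P(1)$. The off-diagonal block $Z\Omega U/n$ has squared norm $\sum_j(1+\beta_j)\omega_j^2/n+o_P(1)$, which is at most $CS$ w.h.p. The three bounds follow. ∎

We return to Algorithm 1, with $\eta$ and $k$ fixed.

**Step 1: Local averages are uniformly close to $m$.** Let $a^T$ be a row of $P-\mathbf 1\mathbf 1^T/n$. Then $a\perp\mathbf 1$, and its entries are $O(1/n)$. By (5), the drift of $a^TX$ is $-a^TX+O((1+|u|)/\sqrt n)$. By Freedman's inequality, w.h.p. its martingale part moves by at most $n^{-1/3}$ in every unit interval, for all rows. Also $\int_0^Tu^4dt=O_P(n)$.

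Variation of constants and Hölder's inequality give $\max_i|h_i-m|\le n^{-1/5}$ on $[\log n,T]$ w.h.p. Hence $\max_i|h_i-\tilde m|\le2\iota$ there.

**Step 2: Coupling with independent agents.** Give each ring an independent uniform mark in $[0,1]$. Let agent $i$ adopt $+1$ when the mark is at most $(1+h_i)/2$. On each stretch, define a reference agent $\tilde X_i$ that starts from a fresh opinion with mean $\tilde m$. It uses the same rings and marks, with $h_i$ replaced by $\tilde m$.

Define $\tilde W_i$ by (2) for this agent, with $m$ replaced by $\tilde m$. For a deterministic profile, these martingales are independent across agents and stretches. By stationarity, their covariance is exactly that of planar Brownian motion.

In a stretch starting at $t_0$, call an agent *at risk* if it has not rung after time $t_0+\log n$, or if its last mark is within $\iota$ of $(1+\tilde m)/2$. Given the past at $t_0$, these events are independent across agents. At time $t$ they have probability at most $2\iota+\min\{1,ne^{-(t-t_0)}\}$.

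On the event of Step 1, an agent not at risk has $X_i=\tilde X_i$. So the variance rate of $\hat W_i-\tilde W_i$ is at most $C'(\iota+\mathbb I_{[i\text{ at risk}]})$.

Form $\hat Y$ and $Z$ from $\hat W$ and $\tilde W$ as $Y$ is formed from $W$. Their difference is the terminal value of a matrix martingale. Each jump is bounded and affects at most two entries of one row. By Azuma's inequality, applied across agents and across stretches, w.h.p. all row and column sums of the entrywise predictable variations are $O(\iota n)$.

The matrix Freedman inequality [21] says that bounded jumps, and left and right predictable variations of norm at most $V$, give norm $O(\sqrt{V\log n}+\log n)$ w.h.p. Thus $\|\hat Y-Z\|=o_P(\sqrt n)$.

The total predictable variation of $\bar\sigma^T(\hat W-\tilde W)$ over all stretches is $o_P(n)$. Let $\tilde U$ collect the window increment vectors of $\mathcal L(\bar\sigma^T\tilde W)$, with $\mathcal L$ restarted in each stretch. Lemma 4(a) and (b) now give
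$$\|Y-\tilde Y\|=o_P(\sqrt n),\qquad\tilde Y:=(\mathrm{Id}-\bar\sigma\bar\sigma^T)Z+\bar\sigma\tilde U^T. \tag{16}$$

**Step 3: Universality.** We use the unbounded form of the spectrum universality theorem in [16, Sec. 2.2.1]. Let $H=H_0+\sum_iH_i$ be a self-adjoint matrix of dimension $D$, where $H_0$ is deterministic and the $H_i$ are independent and centered. Let $H^{\rm G}$ be an independent Gaussian matrix with the same mean and covariance. Put
$$s_1=\|\mathbb E(H-H_0)^2\|^{1/2},\qquad s_2=\sup_{\|a\|=\|a'\|=1}\big(\mathbb E|a^*(H-H_0)a'|^2\big)^{1/2},$$
and $\bar R=(\mathbb E\max_i\|H_i\|^2)^{1/2}$. Let $R\ge(\bar Rs_1)^{1/2}+\sqrt2\bar R$ and $t\ge0$. Then, with probability at least $1-De^{-t}$, either $\max_i\|H_i\|>R$, or the spectra of $H$ and $H^{\rm G}$ are within Hausdorff distance
$$C\big(s_2t^{1/2}+R^{1/3}s_1^{2/3}t^{2/3}+Rt\big).$$

Fix $\sigma$ and a deterministic profile. Then $\tilde Y$ is a sum of independent centered matrices, one for each agent and stretch. Its Gaussian counterpart is obtained by replacing the $\tilde W_i$ with Brownian motions. The transient of (3) has decayed by a factor $e^{-\kappa\log^2n}$ before each window. So this counterpart is, up to $o_P(1)$ in norm, the model of Lemma 7 written in an eigenbasis of $\boldsymbol\Sigma$. The numbers $1+\beta_j$ are the eigenvalues of $\boldsymbol\Sigma$.

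Write $\mathrm{Id}-\boldsymbol\Sigma^{-1}=FEF^T$, with $F$ bounded and $E$ diagonal with entries $\pm1$. Apply the theorem to
$$H(\lambda)=\begin{pmatrix}\lambda\,\mathrm{Id}&\tilde YF/\sqrt n\\ F^T\tilde Y^T/\sqrt n&E\end{pmatrix}.$$
Here $s_1=O(1)$, $s_2=O(n^{-1/2})$, and $\bar R\le n^{-1/2}(\log n)^{C}$. Take $R=n^{-1/5}$ and $t=(\log n)^{10}$, so that the distance is $o(1)$. The same argument for the self-adjoint dilation of $\tilde Y/\sqrt n$ bounds its norm by $C$.

The Schur complement of $E$ in $H(\lambda)$ is $\lambda-\tilde M$, where $\tilde M=\tilde Y(\mathrm{Id}-\boldsymbol\Sigma^{-1})\tilde Y^T/n$. Hence
$$\|(\lambda-\tilde M)^{-1}\|\le\|H(\lambda)^{-1}\|\le C\big(1+\|(\lambda-\tilde M)^{-1}\|\big).$$
Using a finite grid of $\lambda$, we find that the spectra of $\tilde M$ and its Gaussian counterpart agree to any fixed precision. Projecting $\tilde Y$ on $\sigma^\perp$ or $\bar\sigma$ gives the same for $\tilde M^\perp$ and $\tilde M^\parallel$.

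The conclusions of Lemma 7 hold for the independent Gaussian matrix with probability at least $1/2$. After adjusting constants, they therefore fail for $\tilde M$ with probability $O(ne^{-t})$ on the event that all summands have norm at most $R$.

That event holds for all profiles at once if no clock rings more than $(\log n)^4$ times in a stretch, which is true w.h.p. There are only $e^{O(\log^9n)}$ profiles, so a union bound covers the realized one. By (16), the conclusions of Lemma 7 hold w.h.p. for the matrix $M$ of Algorithm 1, whenever $S=\mathrm{tr}[(\boldsymbol\Sigma-\mathrm{Id})^2]/n$ meets their hypotheses. Their constants do not depend on $\eta$.

**Step 4: From eigenvalues to labels.** By Lemma 2(b), on $\mathcal M$,
$$S\ge I_n(\tau)-\frac{C\tau}k-\frac{J(1)}n\int_0^T\mathbb I_{[0<v\le3\eta]}\,dt-o(1).$$
Fix $k$ large. By Lemma 1(c) and a diagonal argument, we can let $\eta\to0$ so slowly that Step 3 remains valid and $S\ge I_n(\tau)-\varepsilon/2$ w.h.p.

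Choose the sign of $\hat x$ so that $a=\bar\sigma^T\hat x\ge0$. By Hoeffding's inequality, $\sigma^T\hat\sigma/n$ is within $o_P(1)$ of its conditional mean given $(\sigma,\hat x)$.

For (i), we have $\lambda_{\max}(M)\le\lambda_{\max}(M^\perp)+4a\|M\|$. Lemma 7(a) therefore gives $a\ge a_0$ for a constant $a_0>0$. Clipping a number $q$ to $[-\varrho,\varrho]$ changes it by at most $q^2/\varrho$. So the conditional mean is at least $(a_0-1/\varrho)/\varrho$, which is positive for $\varrho=2/a_0$.

For (ii), put $\lambda_0=\bar\omega+C\sqrt S$. By interlacing, all eigenvalues of $M$ except the largest are at most $\lambda_0$. Hence $M^\parallel\le a^2\lambda_{\max}(M)+(1-a^2)\lambda_0$. Lemma 7(b) gives $a^2\ge1-C/\sqrt S$, with $C$ depending only on $\theta$. For $\varrho=1$, the conditional mean is at least $1-\|\hat x-\bar\sigma\|\ge1-CS^{-1/4}$. Taking $\varepsilon=1$ and $I_0$ large completes the proof. ∎

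## References

[1] Y. Xing and K. H. Johansson, "Almost exact recovery in gossip opinion dynamics over stochastic block models," arXiv:2312.02415, 2023.

[2] E. Abbe, "Community detection and stochastic block models: Recent developments," *J. Mach. Learn. Res.*, 2018.

[3] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community structure recovery and interaction probability estimation for gossip opinion dynamics," *Automatica*, 2023.

[4] L. Becchetti, A. Clementi, P. Manurangsi, E. Natale, F. Pasquale, P. Raghavendra, and L. Trevisan, "Average whenever you meet: Opportunistic protocols for community detection," in *Eur. Symp. Algorithms*, 2018.

[5] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," *SIAM J. Math. Data Sci.*, 2020.

[6] Q. Berthet, P. Rigollet, and P. Srivastava, "Exact recovery in the Ising blockmodel," *Ann. Statist.*, 2019.

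[7] T. P. Peixoto, "Network reconstruction and community detection from dynamics," *Phys. Rev. Lett.*, 2019.

[8] J. Chevallier and G. Ost, "Community detection for binary graphical models in high dimension," arXiv:2411.15627.

[9] H. Du, S. Ha, and O. Solé-Pi, "Sharp threshold for network recovery from voter model dynamics," arXiv:2504.04748.

[10] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, 2013.

[11] Y.-T. Chen, J. Choi, and J. T. Cox, "On the convergence of densities of finite voter models to the Wright–Fisher diffusion," *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

[12] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[13] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

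[14] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[15] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM J. Math. Data Sci.*, 2023.

[16] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024; arXiv:2201.05142.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[19] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[20] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[21] E. Bacry, S. Gaïffas, and J.-F. Muzy, "Concentration inequalities for matrix martingales in continuous time," *Probab. Theory Related Fields*, 2018.
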